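\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{conjecture}[definition]{Conjecture}

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\overline{C}}

\title{The size of the Nielsen graph of a terminating extended word equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Przybocki and Barrett showed that an extended word equation of size $N$ with an acyclic cut graph admits at most $2^N$ consecutive coherent extended Nielsen transformations. For a search through all branches, this gives only a doubly exponential bound. We prove that, among strongly terminating coherent extended word equations of size at most $N$, the maximum number of reachable equations is $2^{\kappa N^2+O(N\log N)}$, where $\kappa=0.1133\ldots$ is an explicit constant. Our examples are staggered and have acyclic cut graphs, while the matching upper bound assumes only termination. It follows that a constant-free system of length $N$ with finitely many nonerasing principal solutions has $2^{O(N^2)}$ of them, which is optimal up to the constant in the exponent. We also show that deciding strong termination is coNP-complete.
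\end{abstract}

\tableofcontents

\section{Introduction}

Let $\X$ be a finite set of variables. For us, a \emph{word equation} is a pair $(U_1,U_2)$ of words over $\X$, and its \emph{size} is $|U_1|+|U_2|$. A \emph{solution} is a nonerasing homomorphism $h:\X^*\to\Gamma^*$, for some alphabet $\Gamma$, with $h(U_1)=h(U_2)$. Nielsen transformations search for solutions by splitting into cases according to how the variables on the two sides overlap.

\begin{example}
In a solution of $(Y_1Y_2,X^4)$, the variable $Y_1$ ends inside one of the four instances of $X$ or between two of them, so there are seven cases. If we first impose $X_{j+1}=X_j^4$ for $0\le j<k$, then $(Y_1Y_2,X_k)$ has $2\cdot4^k-1$ cases.
\end{example}

To model the use of this procedure in SMT solvers, Przybocki and Barrett~\cite{PB} introduced extended word equations, which also record the order in which the variable instances end. With each coherent extended word equation $E$ they associate the graph $\G_E$ of all equations that the procedure can reach, which we call the \emph{Nielsen graph} of $E$. They prove that if $E$ has size $N$ and an acyclic cut graph, then every walk in $\G_E$ has length at most $2^N$. A solver may have to try every branch, however, and a bound of $2^N$ on the depth leaves room for doubly exponentially many branches.

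Earlier quantitative work on Nielsen graphs deals mainly with quadratic equations. There the size of an equation never grows, so the graph has $2^{O(N\log N)}$ vertices. Day and Manea~\cite{DM} analyzed the graph for regular equations, and Yonemoto~\cite{Yon} extended their diameter bound to quadratic equations with a linear side. Beyond the quadratic case, a splitting algorithm is known to terminate on chain-free constraints~\cite{chain}. We are not aware of an earlier bound on the size of $\G_E$ that covers all terminating equations.

We determine the worst case, including the leading constant in the exponent. Logarithms are to base $2$, and
\[
 \kappa=\left(25-\frac{18}{\log 3}-\frac{2}{\log(4/3)}\right)^{-1}=0.1133\ldots.
\]
Theorem~\ref{thm-lower} constructs staggered equations of size at most $N$ with acyclic cut graphs whose Nielsen graphs have at least $2^{\kappa N^2-O(N\log N)}$ vertices. So the exponential bound of~\cite{PB} does not extend from one branch to the whole search, even if no equation is visited twice. Theorem~\ref{thm-upper} shows that no strongly terminating coherent equation of size at most $N$ has more than $2^{\kappa N^2+O(N\log N)}$ reachable equations, whatever its cut graph.

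Section~\ref{sec-misc} applies the method to principal solutions of constant-free systems and proves that strong termination is coNP-complete. The latter result confirms Conjecture~9.1 of~\cite{PB}. It also shows that acyclicity cannot be refined into an exact criterion checkable in polynomial time, unless $\mathrm{P}=\mathrm{NP}$.

The main new idea is to count branches by volume. To each generic branch we attach a linear form, its \emph{freedom}, and a lattice simplex. Termination forces these simplices to be packed into a small number of polytopes, whose widths we can bound from the number of instances of each variable.

\section{Preliminaries}

We restate the definitions of~\cite{PB} in terms of length vectors. Let $(U_1,U_2)$ be a word equation, and write $U_{i,j}$ for the $j$th symbol of $U_i$. Its \emph{boundaries} are the pairs $(i,j)$ with $0\le j\le|U_i|$. A vector $L\in\R^\X$ extends additively to words and gives the boundary $(i,j)$ the \emph{position} $L(U_{i,1}\cdots U_{i,j})$.

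\begin{definition}
Suppose that $L$ is positive and $L(U_1)=L(U_2)$. Let $<$ compare boundaries by position, and write $\approx$ for equality of position. Then $E=(U_1,U_2,<)$ is a \emph{coherent extended word equation}, and $L$ \emph{realizes} $E$. We call $E$ \emph{staggered} if distinct boundaries are equivalent only at the two ends of the equation.
\end{definition}

The conditions on $L$ are homogeneous and rational, so an integer realization always exists.

\begin{definition}
Let $E$ be coherent with nonempty sides, and put $x=U_{1,1}$ and $y=U_{2,1}$. Let $T$ be the substitution
\begin{enumerate}[label=\Roman*.]
\item $y\mapsto x$ if $(1,1)\approx(2,1)$;
\item $x\mapsto yx$ if $(1,1)>(2,1)$;
\item $y\mapsto xy$ if $(1,1)<(2,1)$.
\end{enumerate}
Let $U_i'$ be $T(U_i)$ without its first symbol. For $j\ge1$, the boundary $(i,j)$ is \emph{inherited} by the boundary of $U_i'$ at which the image of $U_{i,1}\cdots U_{i,j}$ ends. A \emph{successor} of $E$ is a coherent $(U_1',U_2',<')$ in which $<'$ agrees with $<$ on the inherited boundaries.
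\end{definition}

Passing to a successor is what~\cite{PB} calls a coherent extended Nielsen transformation. The graph $\G_E$ consists of the equations reachable from $E$, with an edge from each to its successors. We call $E$ \emph{terminating} (in full, \emph{strongly terminating}) if $\G_E$ has no infinite walk. In case I with $x\ne y$, the variable $y$ is eliminated. All other variables \emph{survive}, even if they no longer occur in the equation.

Two variable instances \emph{cut} each other if they lie on opposite sides and each begins before the other ends. Two instances of one variable \emph{mirror} each other if their right ends are inequivalent. The \emph{cut graph} has an edge from the instance $u$ to the instance $w$ when $u$ cuts an instance that mirrors $w$. By~\cite[Theorem~6.1]{PB}, a coherent equation with an acyclic cut graph is terminating.

We also need standard facts about the Laurent polynomial ring $\Z[\Lambda]$ of a lattice $\Lambda$, whose monomials we write as $t^f$ for $f\in\Lambda$. It is an integral domain with units $\pm t^f$. The \emph{Newton polytope} of a nonzero polynomial is the convex hull of its exponents, and that of a product is the Minkowski sum of those of the factors. Consequently, if a nonzero polynomial has $k$ monomials, the Newton polytope of any divisor has at most $k$ vertices.

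\section{Runs and their cones}

Fix a coherent $E$ with nonempty sides. From now on, $\X$ is the set of variables occurring in $E$, and $n=|\X|$.

Suppose that $L$ realizes $E$. There is a unique positive vector $L'$ on the surviving variables with $L=L'\circ T$, obtained by dropping a coordinate, subtracting one coordinate from another, or doing nothing. Passing from $L$ to $L'$ lowers the positions of all inherited boundaries by the length of the deleted symbol. Hence $L'$ realizes exactly one successor of $E$, as in~\cite[Proposition~8.1]{PB}. Iterating gives a walk, which we say $L$ \emph{follows}. Conversely, the same shift of positions shows that if $L'$ realizes a successor of $E$, then $L'\circ T$ realizes $E$.

\begin{definition}
A \emph{run} $\rho$ is a walk from $E$ to the empty equation. Let $\Sigma_\rho$ be the set of variables that survive it, and let $h_\rho:\X^*\to\Sigma_\rho^*$ be the composite of its substitutions. For $a\in\Sigma_\rho$, let $g_a\in\Z^\X$ be the vector whose $x$-coordinate counts the instances of $a$ in $h_\rho(x)$. Let $C_\rho$ be the set of vectors that follow $\rho$.
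\end{definition}

The next lemma adapts the classical description of solutions by Nielsen transformations~\cite{Len}.

\begin{lemma}\label{lem-runs}
\begin{enumerate}[label=(\alph*)]
\item An integer realization $L$ of $E$ follows a run of length at most $L(U_1)$. Every finite walk from $E$ extends to a run, and $E$ is terminating if and only if it has finitely many runs.
\item Each $h_\rho$ is a solution, and $C_\rho=\{\sum_a\ell_ag_a\mid \ell_a>0\}$. The $g_a$ are linearly independent, and the coefficients $\ell_a$ of an integer vector in their span are integers.
\item Let $h$ be a solution. If $\ell\circ h$ follows $\rho$ for one positive weighting $\ell$ of the letters, then it does so for every positive weighting, and $h=\theta\circ h_\rho$ for a nonerasing $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), each step lowers the total length by a positive integer. Applying this to the last equation of a finite walk extends the walk to a run. The last assertion follows from K\H{o}nig's lemma.

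For (b), every positive vector on $\Sigma_\rho$ realizes the empty equation. Pulling it back along $\rho$ gives $\sum_a\ell_ag_a$. The coefficients are recovered from this vector by subtracting and dropping coordinates.

For (c), comparing two boundaries under $\ell\circ h$ means comparing two prefixes of $h(U_1)$, and the outcome does not depend on $\ell$. In particular, the first step tells us whether $h(x)=h(y)$ or which of these words is a proper prefix of the other. Thus $h=h'\circ T$ for a solution $h'$ of the next equation, and we continue by induction.
\end{proof}

Let $V\subseteq\R^\X$ be the subspace on which equivalent boundaries of $E$ have equal positions, and let $d=\dim V$. A \emph{gap} is the linear form on $V$ that subtracts the position of an $\approx$-class from that of the next class. The length of each variable is a nonempty sum of gaps. Hence the gaps span the dual of $V$, and the realizations of $E$ form the cone
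\[
 C=\{L\in V\mid p(L)>0\text{ for every gap }p\}.
\]
Its closure $\Cb$ is defined by the corresponding weak inequalities.

\begin{definition}
A run $\rho$ is \emph{generic} if $|\Sigma_\rho|=d$. The coefficients $\ell_a$ are then linear forms on $V$, and the \emph{freedom} of $\rho$ is the form $\beta_\rho=\sum_a\ell_a$.
\end{definition}

For an integer vector $L\in C_\rho$, the value $\beta_\rho(L)$ counts the letters that can be chosen freely in a solution with lengths $L$.

\begin{lemma}\label{lem-generic}
If $E$ is terminating, then $\Cb$ is the union of the cones $\Cb_\sigma$ of the generic runs $\sigma$. Moreover, every run is followed by $\sum_{a\in S}g_a$ for some generic $\sigma$ and some $S\subseteq\Sigma_\sigma$.
\end{lemma}
\begin{proof}
Finitely many cones $C_\rho$ partition $C$, and the nongeneric ones lie in proper subspaces of $V$. This gives the first claim. So any $L\in C$ equals $\sum_{a\in S}\ell_ag_a$ for some generic $\sigma$, some $S\subseteq\Sigma_\sigma$, and positive $\ell_a$. Erase from $h_\sigma$ the letters outside $S$. Since $L$ is positive, the result is still nonerasing, and the second claim follows by applying Lemma~\ref{lem-runs}(c) to it.
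\end{proof}

\section{The constant in the exponent}

Both of our bounds lead to the same optimization problem. Given positive integers $o_1,\dots,o_n$, put
\[
 c_i=\max(1,o_i-1),\qquad \Pi_j=c_1\cdots c_j,\qquad
 \Phi=\sum_{j=0}^{n-1}\log\Pi_j=\sum_{i=1}^n(n-i)\log c_i .
\]
One should think of $o_i$ as the number of instances of the $i$th variable.

\begin{lemma}\label{lem-opt}
If $\sum_i o_i\le N$, then $\Phi\le\kappa N^2$. Conversely, some sequence consisting of fives, then fours, then ones has sum at most $N$ and satisfies $\Phi\ge\kappa N^2-O(N)$.
\end{lemma}
\begin{proof}
Write $\lambda=\log3$, $s_1=3/\lambda$, and $s_2=1/(2-\lambda)$, so that $s_1<s_2<5/2$. For $0\le s\le5/2$, let $\psi(s)$ be the maximum of $s\log\max(1,o-1)-o$ over integers $o\ge1$. This expression decreases from $o=5$ onward, because $\frac52\log\frac54<1$. The value at $o=2$ is below that at $o=1$. The value at $o=3$ is at most that at $o=1$ when $s\le2$, and at most that at $o=4$ when $s\ge2$. So $\psi$ is the nondecreasing function equal to $-1$ on $[0,s_1]$, to $\lambda s-4$ on $[s_1,s_2]$, and to $2s-5$ on $[s_2,5/2]$. Integrating,
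\[
 \int_0^{5/2}\psi(s)\,ds=-\frac{25}4+\frac9{2\lambda}+\frac1{2(2-\lambda)}=-\frac1{4\kappa}.
\]
With $\mu=2n/5$, we obtain
\[
 \Phi\le\mu N+\mu\sum_{k=0}^{n-1}\psi(k/\mu)\le\mu N-\frac{\mu^2}{4\kappa}\le\kappa N^2.
\]

For the converse, set $\mu=2\kappa N$. Take $\lfloor(5/2-s_2)\mu\rfloor$ fives, $\lfloor(s_2-s_1)\mu\rfloor$ fours, and $\lfloor s_1\mu\rfloor$ ones. The sum is at most $(25/2-3s_1-s_2)\mu=N$, and
\[
 \Phi=\mu^2\left(\int_{s_1}^{s_2}\lambda s\,ds+\int_{s_2}^{5/2}2s\,ds\right)-O(N)
 =\frac{\mu^2}{4\kappa}-O(N)=\kappa N^2-O(N).\qedhere
\]
\end{proof}

\section{A lower bound}

This section constructs the examples.

\begin{theorem}\label{thm-lower}
For all large $N$, there is a staggered coherent extended word equation $E$ of size at most $N$ such that the cut graph of $E$ is acyclic and $\G_E$ has at least $2^{\kappa N^2-O(N\log N)}$ vertices.
\end{theorem}

The starting point is the familiar construction of a long word by repeated powers, as in the introduction. We then move each shared boundary slightly out of line. This uses no additional symbols, but each displaced boundary can now land in exponentially many places.

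Take the sequence constructed in Lemma~\ref{lem-opt}. Let $k$ be the number of fives and fours in it, and let $m$ be the number of ones. Thus $c_1,\dots,c_k\in\{3,4\}$. Define $E$ by
\[
 U_1=X_2X_3\cdots X_k\,Y_1\cdots Y_m,\qquad U_2=X_1^{c_1}X_2^{c_2}\cdots X_k^{c_k},
\]
with the following order. For $j<k$, the instance of $X_{j+1}$ in $U_1$ ends strictly inside the last instance of $X_j$ in $U_2$. The variables $Y_1,\dots,Y_{m-1}$ end strictly inside the last instance of $X_k$ in $U_2$. This order is staggered, and the size is less than $N$. Coherence will come out of the proof of the theorem.

\begin{lemma}\label{lem-acyclic}
The cut graph of $E$ is acyclic.
\end{lemma}
\begin{proof}
No edge enters a variable $Y_i$, since it has only one instance. An instance of $X_j$ in $U_2$ cuts only variables $Y_i$ and variables $X_i$ with $i>j$. So its edges lead to instances in $U_2$ of larger index. The instance of $X_j$ in $U_1$ cuts only variables $X_i$ with $i<j$. So its edges lead into $U_2$ or to instances in $U_1$ of smaller index.
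\end{proof}

For the moment, ignore the order and consider only the substitutions. We describe a process that reaches, at stage $j\in\{1,\dots,k\}$, the word equation
\[
 \bigl(X_{j+1}\cdots X_kY_1\cdots Y_m,\ \ S_jW_j^{c_j}X_{j+1}^{c_{j+1}}\cdots X_k^{c_k}\bigr),
\]
where $S_j$ and $W_j$ are words over $X_1,\dots,X_j$. Initially, $S_1=\varepsilon$ and $W_1=X_1$.

Let $M_j$ be the number of instances of $X_1$ in $W_j$. To leave stage $j<k$, choose an integer $u$ with $(1-1/N)M_j<u\le M_j$. Write $W_j=PX_1Q$, where the displayed $X_1$ is the $u$th instance. Apply case II once for each symbol of $S_jW_j^{c_j-1}P$. The two sides now begin with $X_{j+1}$ and $X_1$. Apply case III, whose substitution is $\tau:X_1\mapsto X_{j+1}X_1$. This brings us to stage $j+1$, with
\begin{equation}\label{eq-stage}
 S_{j+1}=X_1\tau(Q),\qquad W_{j+1}=\tau\bigl(S_jW_j^{c_j-1}P\bigr)X_{j+1}.
\end{equation}

\begin{lemma}\label{lem-growth}
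Whatever choices are made, $M_j\ge\Pi_{j-1}/8$.
\end{lemma}
\begin{proof}
By~\eqref{eq-stage}, $M_{j+1}\ge(c_j-1)M_j+u-1$. This first gives $M_j\ge2^{j-1}$. It then gives $M_{j+1}\ge(1-\delta_j)c_jM_j$, where $\delta_j=(1/N+2^{1-j})/3$. Each $\delta_j$ is at most $2/3$, so $1-\delta_j\ge e^{-2\delta_j}$. Finally, $\sum_{j<k}\delta_j\le1$ and $e^2<8$.
\end{proof}

\begin{lemma}\label{lem-decode}
The word $S_kW_k^{c_k}$ determines all the choices.
\end{lemma}
\begin{proof}
The word $W_{j+1}$ does not begin with $X_1$. So in $S_{j+1}W_{j+1}^{c_{j+1}}$, the instances of $X_{j+1}$ that are not followed by $X_1$ are exactly the last symbols of the copies of $W_{j+1}$. There are at least two copies, so we can read off $W_{j+1}$ and $S_{j+1}$. Deleting $X_{j+1}$ from these words leaves $S_jW_j^{c_j-1}P$ and $X_1Q$. This recovers $S_jW_j^{c_j}$ together with the chosen instance, and we continue downward.
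\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
At stage $k$, the equation is $(Y_1\cdots Y_m,S_kW_k^{c_k})$. Order its boundaries by letting each of $Y_1,\dots,Y_{m-1}$ end strictly inside some instance of $X_1$ in the last copy of $W_k$. There are $\binom{M_k+m-2}{m-1}\ge M_k^{m-1}/(m-1)!$ such orders. All are coherent, because each $Y_i$ occurs only once.

Pull a realization of one of them back through the substitutions. At every step, the resulting lengths call for the case that we applied. Just before case III is applied at stage $j$, the variable $X_{j+1}$ ends strictly inside the chosen $X_1$. That symbol belongs to the last copy of $W_j$, which is the image of the last instance of $X_j$. Likewise, $Y_1,\dots,Y_{m-1}$ end strictly inside the image of the last $X_k$. So the pulled-back vector realizes $E$. Thus $E$ is coherent, and all the equations just constructed are vertices of $\G_E$.

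They are distinct by Lemma~\ref{lem-decode}. Stage $j$ offers at least $M_j/N$ choices, so by Lemma~\ref{lem-growth} the logarithm of their number is at least
\[
 \sum_{j=1}^{k-1}\log\Pi_{j-1}+(m-1)\log\Pi_{k-1}-O(N\log N)=\Phi-O(N\log N).
\]
Lemmas~\ref{lem-opt} and~\ref{lem-acyclic} finish the proof.
\end{proof}

Identifying equations that differ by a renaming of variables loses at most a factor of $N!$, so it does not affect the theorem.

\section{A matching upper bound}

Our main result is that no terminating equation does substantially worse.

\begin{theorem}\label{thm-upper}
Let $E$ be a terminating coherent extended word equation of size at most $N$. Then the number of runs of $E$ and the number of vertices of $\G_E$ are at most $2^{\kappa N^2+O(N\log N)}$.
\end{theorem}

Fix such an $E$ for the rest of the section. By Lemma~\ref{lem-generic}, the task is essentially to count generic runs. Lemma~\ref{lem-freedom} shows that they have only $2^{O(N\log N)}$ different freedoms, and that each freedom $\beta$ is positive on all of $\Cb\setminus\{0\}$. The runs with freedom $\beta$ therefore give nonoverlapping lattice simplices in the polytope $\{L\in\Cb\mid\beta(L)\le1\}$. Lemma~\ref{lem-box} places this polytope in a box whose side lengths are, up to polynomial factors, the numbers $\Pi_j$.

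\subsection{Comparing freedoms}

\begin{lemma}\label{lem-ends}
For any run $\rho$, each $a\in\Sigma_\rho$ is the first symbol of some $h_\rho(x)$ and the last symbol of some $h_\rho(x)$.
\end{lemma}
\begin{proof}
Every substitution sends a surviving variable to a word ending with that variable. Hence $h_\rho(a)$ ends with $a$.

At any point of the run, call a surviving variable \emph{hidden} if it does not begin the current image of any original variable. We claim that at most one variable is hidden, and that a hidden variable begins exactly one side of the current equation. Initially, none is hidden. If both sides begin with the same variable, then none is hidden, and the next substitution is the identity.

Suppose instead that the sides begin with $x\ne y$. Only $x$ or $y$ can be hidden, and not both. After case I, no variable is hidden. After case II, exactly $x$ is hidden. It begins $U_1'$, and it does not begin $U_2'$, because no image under $T$ begins with $x$. Case III is symmetric, so the claim holds. The run ends with the empty equation, at which point no variable can be hidden.
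\end{proof}

We compare different runs using abelianized Fox derivatives~\cite{Fox}. Saarela~\cite{Saa} used this polynomial encoding of word equations, and Holub and \v{Z}emli\v{c}ka~\cite{HZ} studied the factors and minimal monomials of the resulting determinants. Their aim was to bound independent systems. Reading a piecewise linear invariant from the Newton polytope of such a determinant is also the idea behind the Alexander norm~\cite{McM}.

Let $\Lambda$ be the lattice of linear forms on $V$ that are integral on $V\cap\Z^\X$, and fix a generic run $\rho$. At any point of $\rho$, the current length of a word $w$ is a linear function of the initial vector $L\in C_\rho$. As $C_\rho$ is open in $V$, this function defines a form $[w]\in\Lambda$. The substitutions of $\rho$ preserve these forms, and $[a]=\ell_a$ at the end of the run. Put
\[
 \partial_yw=\sum_{w=uyv}t^{[u]}\in\Z[\Lambda].
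\]
Expanding the definition gives the chain rule $\partial_zT(w)=\sum_y\partial_yw\cdot\partial_zT(y)$.

Let $J_\rho$ be the $n\times d$ matrix with entries $\partial_ah_\rho(x)$. For a set $I$ of $d$ variables, let $D_\rho(I)$ be the minor of $J_\rho$ with row set $I$. Let $s_I\in\Lambda$ be the form $L\mapsto\sum_{x\in I}L(x)$.

\begin{lemma}\label{lem-extreme}
Every exponent $e$ of $D_\rho(I)$ satisfies $0\le e\le s_I-\beta_\rho$ on $\Cb_\rho$. There are sets $I_0,I_1$ such that $0$ is a vertex of the Newton polytope of $D_\rho(I_0)$ and $s_{I_1}-\beta_\rho$ is a vertex of that of $D_\rho(I_1)$.
\end{lemma}
\begin{proof}
A term in the expansion of $D_\rho(I)$ comes from factorizations $h_\rho(x)=u_xa_xv_x$ for $x\in I$, in which the $a_x$ list $\Sigma_\rho$ without repetition. Its exponent is
\[
 \sum_{x\in I}[u_x]=s_I-\beta_\rho-\sum_{x\in I}[v_x].
\]
This proves the inequalities. By Lemma~\ref{lem-ends}, we can choose $I_0$ so that its images begin with distinct symbols. Exactly one term then has every $u_x$ empty, and all other terms have exponents that are positive on $C_\rho$. For $I_1$, use last symbols and the words $v_x$.
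\end{proof}

\begin{lemma}\label{lem-minors}
For generic runs $\rho$ and $\sigma$, there is $f\in\Lambda$ such that $D_\sigma(I)=\pm t^fD_\rho(I)$ for all $I$. The Newton polytope of a nonzero $D_\rho(I)$ has at most $N^N$ vertices.
\end{lemma}
\begin{proof}
By the chain rule, $J_\rho$ is the product of the derivative matrices of the individual substitutions. In case I, such a matrix contains an identity matrix among its rows. In cases II and III, it is square and its determinant is a monomial. So $J_\rho$ has a left inverse $K$ over $\Z[\Lambda]$. By the Cauchy--Binet formula, the minors $D_\rho(I)$ generate the unit ideal.

The space $V$ is defined by $n-d$ independent equations $L(u)=L(v)$, where $u$ and $v$ are prefixes of $U_1$ and $U_2$ ending at equivalent boundaries. Let $A$ be the matrix with the corresponding rows $(\partial_xu-\partial_xv)_{x\in\X}$. It does not depend on $\rho$. It has rank $n-d$, as we see by replacing every $t^f$ with $1$. Since $h_\rho(u)=h_\rho(v)$, we have $AJ_\rho=0$.

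Let $F$ consist of the standard basis columns indexed by $\X\setminus I$. Then
\[
 \begin{pmatrix}K\\A\end{pmatrix}\begin{pmatrix}J_\rho&F\end{pmatrix}
 =\begin{pmatrix}\mathrm{Id}&KF\\0&AF\end{pmatrix}.
\]
Writing $\Delta_\rho$ for the determinant of the first factor, we get $\det(AF)=\pm\Delta_\rho D_\rho(I)$. So $\Delta_\rho$ generates the nonzero ideal of maximal minors of $A$. It is therefore independent of $\rho$ up to a unit, which proves the first claim.

Each row of $A$ contains at most $N$ monomials in total. Thus $\det(AF)$ has at most $N^N$ monomials, and the second claim follows because $D_\rho(I)$ divides it.
\end{proof}

\begin{lemma}\label{lem-freedom}
The freedom of every generic run is positive on $\Cb\setminus\{0\}$. There are at most $(2N)^{2N}$ distinct freedoms.
\end{lemma}
\begin{proof}
Let $\rho$ and $\sigma$ be generic. Take $I_0,I_1$ for $\rho$ from Lemma~\ref{lem-extreme}, and take $f$ from Lemma~\ref{lem-minors}. Then $f$ and $f'=f+s_{I_1}-\beta_\rho$ are vertices of the Newton polytopes of $D_\sigma(I_0)$ and $D_\sigma(I_1)$, respectively. Applying Lemma~\ref{lem-extreme} to $\sigma$ gives $f\ge0$ and $f'\le s_{I_1}-\beta_\sigma$ on $\Cb_\sigma$. Hence
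\[
 \beta_\rho\ge\beta_\sigma>0\quad\text{on }\Cb_\sigma\setminus\{0\}.
\]
These cones cover $\Cb$ by Lemma~\ref{lem-generic}, so the first claim holds.

Now keep $\sigma$ fixed and let $\rho$ vary. We have $\beta_\rho=s_{I_1}+f-f'$, and there are at most $2^NN^N$ possibilities for each of the pairs $(I_0,f)$ and $(I_1,f')$.
\end{proof}

\subsection{Bounding the volume}

To reach the constant $\kappa$, we need an estimate in which a variable with $o$ instances contributes a factor of $o-1$ and not $o$. We derive it from a bound on permanents due to Donald, Elwin, Hager, and Salamon~\cite{DEHS}, whose short proof we include. An integer vector is \emph{primitive} if its entries have no common factor.

\begin{lemma}\label{lem-circuit}
Consider an integer matrix with $s$ columns whose kernel is spanned by a positive primitive vector $r$. Suppose that each column $y$ has $\ell_1$-norm at most $c(y)+1$, where $c(y)$ is a positive integer. Then $r(x)\le s\prod_{y\ne x}c(y)$ for every column $x$.
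\end{lemma}
\begin{proof}
We may assume $s>1$. The columns other than $x$ are independent, so they contain a nonsingular submatrix $B$ of order $s-1$. If $q$ is a positive integer and $qB^{-1}$ is integral, then the kernel vector with $x$-coordinate $q$ is integral, so $r(x)\le q$. We will find a small such $q$.

Permute the rows so that the diagonal entries of $B$ are nonzero. Form a directed multigraph with $|B_{zy}|$ edges from $y$ to $z$, and then remove one loop at each vertex. The outdegree of $y$ is at most $c(y)$. After reordering, $B$ is block triangular, with a diagonal block $B_K$ for each strongly connected component $K$.

Let $e(y)$ be the outdegree of $y$ within its component. Expanding the determinant shows that $|\det B_K|$ is at most the number of families of vertex-disjoint simple cycles in $K$, including the empty family. Extend a nonempty family to a choice of one outgoing edge at every vertex, by giving each uncovered vertex the first edge of a shortest path to the family. This creates no new cycle, so different families give different choices. Therefore
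\[
 |\det B_K|\le1+\prod_{y\in K}e(y)\le1+\prod_{y\in K}c(y).
\]
If an edge leaves $K$, then $e(y)<c(y)$ for some $y\in K$, and so $|\det B_K|\le\prod_{y\in K}c(y)$.

Put first the components that no edge leaves. Then $B=\left(\begin{smallmatrix}B'&*\\0&B''\end{smallmatrix}\right)$ with $B'$ block diagonal. Let $q_1<\dots<q_k$ be the distinct values greater than $1$ among the numbers $|\det B_K|$ for the blocks of $B'$. The block formula for $B^{-1}$ shows that $q=q_1\cdots q_k|\det B''|$ clears its denominators. Since $q_i\ge i+1$, we have $\prod_iq_i\le(k+1)\prod_i(q_i-1)$. As $k+1\le s$, the bounds above give $q\le s\prod_{y\ne x}c(y)$.
\end{proof}

Let $o_1\ge\dots\ge o_n$ be the numbers of instances of the variables of $E$, and define $c_i$, $\Pi_j$, and $\Phi$ from this sequence. For a set $\mathcal P$ of gaps, consider the relaxed cone
\[
 C(\mathcal P)=\{L\in V\mid L\ge0\text{ and }p(L)\ge0\text{ for all }p\in\mathcal P\}\supseteq\Cb.
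\]
It is pointed and rational, so it is generated by the primitive vectors on its extreme rays. We call these vectors its \emph{generators}.

\begin{lemma}\label{lem-rays}
If $\mathcal P$ spans a space of dimension $k$, then each generator $r$ of $C(\mathcal P)$ satisfies $|p(r)|\le r(U_1)\le N^2\Pi_{n-d+k}$ for every gap $p$.
\end{lemma}
\begin{proof}
The first inequality holds because all positions under $r$ lie in $[0,r(U_1)]$. Let $S$ be the support of $r$. Let $W\subseteq V$ be the common kernel of the gaps in $\mathcal P$ that vanish at $r$. Extremality means that $W\cap\R^S=\R r$. The codimension of $W$ in $\R^\X$ is at most $n-d+k$, so $|S|-1\le n-d+k$.

Merge consecutive $\approx$-classes across these vanishing gaps, and call the resulting sets \emph{clusters}. A vector lies in $W$ exactly when all boundaries in each cluster have the same position. If an instance has both ends in one cluster, its variable is outside $S$. So under any vector in $\R^S$, boundaries in the same cluster and on the same side already have equal positions.

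From each cluster that meets both sides, choose one boundary on each side, starting with $(1,0)$ and $(2,0)$. Consecutive choices enclose a factor $u$ of $U_1$ and a factor $v$ of $U_2$. Within $\R^S$, the equations $L(u)=L(v)$ define $W\cap\R^S$. Each instance appears in at most one of them, so Lemma~\ref{lem-circuit} gives $r(x)\le n\Pi_{|S|-1}$. Summing over the symbols of $U_1$ completes the proof.
\end{proof}

\begin{lemma}\label{lem-short}
Every run is followed by an integer vector $L$ with $L(U_1)\le N^32^N$.
\end{lemma}
\begin{proof}
Let $\sigma$ be generic. By Lemma~\ref{lem-freedom}, the integral form $\beta_\sigma$ is at least $1$ on each generator of $\Cb$. Since $\beta_\sigma(g_a)=1$, the vector $g_a$ is a nonnegative combination of generators with coefficients summing to at most $1$. Lemma~\ref{lem-rays}, applied to the set of all gaps, gives $g_a(U_1)\le N^2\Pi_n\le N^22^N$. Now use Lemma~\ref{lem-generic}.
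\end{proof}

\begin{lemma}\label{lem-box}
Let $\beta\in\Lambda$ be positive on $\Cb\setminus\{0\}$, and let $P_\beta=\{L\in\Cb\mid\beta(L)\le1\}$. There are linearly independent gaps $p_1,\dots,p_d$ such that $0\le p_j\le2N^3\Pi_{n-d+j-1}$ on $P_\beta$.
\end{lemma}
\begin{proof}
The set $P_\beta$ is compact. Let $H(p)$ be the maximum of the gap $p$ on it. Choose $p_j$ to minimize $H$ among the gaps outside the span of $p_1,\dots,p_{j-1}$. There are at most $N$ gaps, so averaging one maximizer for each gives $L^*\in P_\beta$ with $p(L^*)\ge H(p)/N$ for all $p$.

Fix $j$. Let $\mathcal P$ be the set of gaps in the span of $p_1,\dots,p_{j-1}$, and put $R=N^2\Pi_{n-d+j-1}$. Suppose that $H(p_j)>2NR$. Then $p(L^*)>2R$ for every gap $p\notin\mathcal P$.

If $r$ is a generator of $C(\mathcal P)$, Lemma~\ref{lem-rays} shows that $L^*+2r\in\Cb$. Hence $1+2\beta(r)\ge0$. As $\beta(r)$ is an integer, it is nonnegative.

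Express $L^*$ as a nonnegative combination of these generators. Write $L^*=L_0+L_1$, where $L_0$ collects the terms with $\beta(r)=0$. The coefficients in $L_1$ sum to at most $\beta(L^*)\le1$, so $|p(L_1)|\le R$ for every gap. Thus $p(L_0)>R$ for $p\notin\mathcal P$. Also, $p(L_0)\ge0$ for $p\in\mathcal P$, because $L_0\in C(\mathcal P)$. So $L_0$ is a nonzero vector in $\Cb$ with $\beta(L_0)=0$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Fix a freedom $\beta$. A generic run with this freedom gives a simplex in $P_\beta$ whose vertices are $0$ and the vectors $g_a$. These simplices have disjoint interiors, since the cones $C_\rho$ are disjoint. By Lemma~\ref{lem-freedom}, we may take $p_1,\dots,p_d$ from Lemma~\ref{lem-box} as coordinates on $V$. In these coordinates, each simplex has integer vertices and hence volume at least $1/d!$. So the number of such runs is at most
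\[
 d!\prod_{j=1}^d2N^3\Pi_{n-d+j-1}\le N!\,(2N^3)^N\,2^{\Phi}\le N!\,(2N^3)^N\,2^{\kappa N^2},
\]
where the last step is Lemma~\ref{lem-opt}.

Summing over the freedoms costs a factor of $(2N)^{2N}$ by Lemma~\ref{lem-freedom}. Including the nongeneric runs costs a factor of $2^N$ by Lemma~\ref{lem-generic}. Finally, by Lemmas~\ref{lem-runs}(a) and~\ref{lem-short}, every vertex of $\G_E$ lies on a run and every run has length at most $N^32^N$.
\end{proof}

\section{Further consequences}\label{sec-misc}

\subsection{Counting principal solutions}

Consider a constant-free system of word equations with nonempty sides and no prescribed order on the boundaries. A solution $h$ \emph{factors through} a solution $g$ if $h=\theta\circ g$ for a nonerasing $\theta$. It is \emph{principal} if it factors only through its own renamings~\cite{Len,HZ}. Principal solutions, which we count up to renaming, are the most general unifiers modulo associativity.

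\begin{proposition}\label{prop-principal}
If a constant-free system of total size at most $N$ has finitely many nonerasing principal solutions, then it has at most $2^{\kappa N^2+O(N\log N)}$ of them. Some such systems have at least $2^{N^2/10-O(N\log N)}$.
\end{proposition}
\begin{proof}
Concatenate the equations. Consider the coherent boundary orders in which the two sides of each original equation end at equivalent boundaries. There are at most $3^N$ of them.

By Lemma~\ref{lem-runs}(c), every solution factors through $h_\rho$, where $\rho$ is the run that its length vector follows. If $h$ factors through $g$, then the two have the same order and the same run. Moreover, solutions that factor through each other are renamings of each other. So the principal solutions are the $h_\rho$, one for each order and run. If there are finitely many, then every order is terminating, and Theorem~\ref{thm-upper} gives the upper bound.

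For the lower bound, take the equations $X_{j+1}=X_j^4$ for $0\le j<k$, followed by $Y_1\cdots Y_m=X_k$. Here $k=\lfloor N/10\rfloor$ and $m=\lfloor N/2\rfloor-1$. There is only one boundary order, and its cut graph is acyclic as in Lemma~\ref{lem-acyclic}. Consuming the first $k$ equations leaves $(Y_1\cdots Y_m,X_k^{4^k})$. Different placements of its $m-1$ inner boundaries give at least $4^{k(m-1)}/(m-1)!$ runs.
\end{proof}

\subsection{Deciding termination}

\begin{theorem}\label{thm-conp}
Deciding whether a coherent extended word equation is terminating is coNP-complete.
\end{theorem}

The theorem is the conjunction of the next two lemmas.

\begin{lemma}
Nontermination is in NP.
\end{lemma}
\begin{proof}
Let $E$ have size $N$, and let $L$ be an integer realization. Link two positions in $\{1,\dots,L(U_1)\}$ if they lie at the same offset in two instances of one variable. Let $\omega(L)$ be the number of connected components. Agol, Hass, and Thurston~\cite[Theorem~12]{AHT} count the orbits of $k$ isometries between subintervals of $\{1,\dots,M\}$ in time polynomial in $k\log M$. So $\omega(L)$ is computable in polynomial time when $L$ is given in binary.

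Suppose that $L=\sum_a\ell_ag_a$ follows $\rho$. Counting the solutions over $\{0,1\}$ with lengths $L$ gives $2^{\omega(L)}=2^{\sum_a\ell_a}$, by Lemma~\ref{lem-runs}. The positions at a fixed offset in the instances of $a$ in $h_\rho(U_1)$ form a set closed under links. There are $\sum_a\ell_a$ such sets, so they are the components, and their sizes are the numbers $g_a(U_1)$.

Put $R=N^32^N$. Our certificate is an integer realization $L$ with $L(U_1)>R\,\omega(L)$. If $E$ is terminating, Lemma~\ref{lem-short} gives $g_a(U_1)\le R$ for every run and every $a$, so no certificate exists.

If $E$ is not terminating, its runs have unbounded length. Then $|h_\rho(U_1)|$ is unbounded too, so some integer realization has a component with more than $R$ positions. Choose $R+1$ of them joined by a tree of links. Each has the form $z+f(L)$, where $z$ is the root and $f$ has integer coefficients of absolute value at most $NR$.

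Now regard $z$ and $L$ as unknowns. Require that $L\in C$, that these links remain valid, and that the chosen positions keep their strict order. This is a feasible integer linear system in at most $N+1$ unknowns with coefficients of $O(N)$ bits. It has an integer solution of polynomial bit size, regardless of the number of inequalities~\cite[Section~17.1]{Sch}.

For this small $L$, some $g_a\le L$ has $g_a(U_1)\ge R+1$. The vector $L'=L+R\,\omega(L)g_a$ follows the same run, and
\[
 L'(U_1)>R(R+1)\,\omega(L)=R\,\omega(L').
\]
So $L'$ is a certificate of polynomial size.
\end{proof}

\begin{lemma}
Nontermination is NP-hard.
\end{lemma}
\begin{proof}
We reduce from a version of the forbidden pairs problem~\cite{GMO}. The input is an undirected graph with distinct vertices $s,t$ and a partition of its edges into pairs. The question is whether one can select an edge from each pair so as to connect $s$ to $t$.

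To see that this is NP-hard, take a CNF formula with $m$ clauses and vertices $s=v_0,\dots,v_m=t$. Join $v_{j-1}$ to $v_j$ by one sufficiently long path for each literal of clause $j$. For every two complementary literal occurrences, pair an unused edge of one path with an unused edge of the other. Pair each remaining edge with a new isolated edge. A connecting selection exists exactly when the formula is satisfiable.

Given such a graph, introduce a variable $X_v$ for each vertex. For each pair $\{ab,a'b'\}$, take fresh variables $F,G,A_1,\dots,A_4$ and the equations
\[
 X_aF=A_1G,\qquad X_bF=A_2G,\qquad X_{a'}G=A_3F,\qquad X_{b'}G=A_4F.
\]
Finally, add $X_t=X_sZ$ with $Z$ fresh. Replace each equation $u=v$ by $Y=u$ and $Y=v$ for a fresh $Y$, and concatenate. The boundary order is now forced. It is coherent, since the system has a unary solution with $F=G$ in every pair. As in Proposition~\ref{prop-principal}, the resulting equation is terminating exactly when the system has finitely many principal solutions.

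Consider a solution. If $G$ is longer than $F$, then $G=DF$ for a nonempty word $D$. The four equations say that $D$ is a proper suffix of both $X_a$ and $X_b$, and otherwise only define the $A_i$. In this case, say that the solution \emph{selects} $ab$. If $F$ is longer, it selects $a'b'$ in the same way. If the lengths agree, it selects neither edge, and the pair imposes no condition on the $X_v$.

Suppose that some selection connects $s$ to $t$. For $k\ge1$, take a unary solution making this selection, with every $D$ of length $k$, with $|Z|=1$ and $|X_t|=k+2$, and with $|X_v|=k+1$ for $v\ne t$. Write it as $\theta\circ g$ with $g$ principal. Then $g(Z)$ is a letter $z$, and $g$ makes the same selection. Following a selected path shows that $g(X_s)$ and $g(X_t)=g(X_s)z$ have a common suffix whose image under $\theta$ has length $k$. Such a suffix must be $z^k$. So the principal solutions have unbounded length.

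Suppose instead that no selection connects $s$ to $t$, and let $h$ be a solution. For each selected edge with suffix $D$, cut every word $h(X_v)$ longer than $D$ at distance $|D|$ from its right end. Replace the pieces by letters, using equal letters only where the suffix conditions force it. Give fresh letters to $Z$ and to a shorter one of $F,G$ in each pair. This writes $h=\theta\circ g$, where $g$ solves every equation except possibly $X_t=X_sZ$. Up to renaming, $g$ ranges over a finite set.

Pieces with equal letters lie at equal distances from the right end and belong to the same component of the selected graph. So no symbol is repeated in the equation $(g(X_t),g(X_sZ))$, which $\theta$ solves. Such an equation has an edgeless cut graph for every order, and hence has finitely many principal solutions. Composing them with the possible $g$ gives finitely many solutions through which every $h$ factors.
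\end{proof}

\section{Future directions}

Przybocki and Barrett also consider \emph{weakly terminating} equations, for which $\G_E$ is finite but may contain cycles. Our upper bound does not cover them, because a freedom can then vanish at a nonzero point of $\Cb$. We believe that cycles do not change the order of the exponent.

\begin{conjecture}
If $E$ is a weakly terminating coherent extended word equation of size $N$, then $\G_E$ has $2^{O(N^2)}$ vertices.
\end{conjecture}

For systems without a prescribed boundary order, Proposition~\ref{prop-principal} leaves the leading constant between $1/10$ and $\kappa$. Closing this gap would require using the fact that all boundary orders of such a system terminate simultaneously.

\end{document}
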